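# Annealing the inner loop of a two-time-scale stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two time scale stochastic approximation whose fast iterate lives on a torus, has an arbitrary smooth mean field, and receives added Gaussian noise at temperature $T(n)$. For regular, polynomially separated step-sizes $a(n)\ll b(n)$ and bounded sampling noise, its behaviour is governed by $\theta=\lim T(n)\ln(b(n)/a(n))$, assumed positive. With probability one, the limiting occupation measures of the fast iterate are mixtures of small noise limit measures on wells of depth at least $\theta$. Neither a gradient structure nor finiteness of the number of attractors is assumed. A converse is proved for deeper wells that satisfy a trapping condition. This gives the sharp cooling constant for solving a nonconvex inner problem globally. It also gives an actor–critic algorithm, with any smooth critic on a torus, whose asymptotic loss is at most proportional to the critic's best approximation error.

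**Keywords.** Stochastic approximation; two time scales; simulated annealing; metastability; actor–critic algorithm.

## 1. Introduction

Many learning algorithms have an outer loop that adjusts a decision and an inner loop that evaluates it. Borkar & Konda (1997), building on Borkar (1997), showed how to run the two loops of policy iteration concurrently, with step-sizes $a(n)=o(b(n))$. Their argument needs the ODE of the inner loop to have a globally asymptotically stable equilibrium for each value of the outer variable. This is true for a look-up table. It generally fails for the nonlinear representations, such as neural networks, that they propose for further study. One is then left with a basic question: when the inner loop has many possible long run behaviours, which of them does the outer loop see?

Borkar (2024) shows that the slow iterate follows a differential inclusion, obtained by averaging over *all* invariant measures of the fast ODE. He observes that the theory of Freidlin & Wentzell (2012) suggests a much smaller set, and that noise of annealing type would be needed to see it. He leaves a selection principle as a challenge. For nonconvex inner minimisation, recent bilevel methods reach local minima or second order stationary points (Bolte *et al* 2025; Zhang *et al* 2026). The closest result to ours is that of Athreya *et al* (2021). They consider slow–fast diffusions with a gradient fast drift and inverse logarithmic noise with a sufficiently large constant. They show that weak limits of the slow motion are driven by the global minima of the fast potential.

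We add Gaussian noise at temperature $T(n)$ to the fast iterate and allow its mean field to be any smooth vector field on a torus. The stationary laws of the frozen diffusions define limiting *landscapes*, which in the gradient case are just the potential. Under assumptions (A1)–(A3) of § 2, which include polynomial separation of the step-sizes and
$$T(n)\ln\big(b(n)/a(n)\big)\to\theta\in(0,\infty],$$
we prove the following.

1. With probability one, the slow iterate sees only wells of depth at least $\theta$, and within each well it sees a small noise limit of the stationary law (theorem 1). If $\theta$ exceeds the largest depth $d^*$ of a non-global minimum, it sees only global minima.
2. Where the landscape is unique, an iterate near the bottom of a well deeper than $\theta$ stays in that well on the slow time scale, with probability tending to one, while the slow variable remains nearby (theorem 2).
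3. For $\theta>d^*$, an actor–critic algorithm for a finite MDP, with any smooth critic on a torus, is asymptotically optimal up to a multiple of the critic's best approximation error (theorem 3).
4. The constant $d^*$ is sharp. In an explicit minimax problem the slow iterate converges if $\theta\ge d^*$ and oscillates forever otherwise, with an amplitude that we compute (theorem 4).

The notion of depth comes from simulated annealing on a single time scale (Hajek 1988; Holley *et al* 1989; Gelfand & Mitter 1991). Non-reversible versions are due to Hwang & Sheu (1990) and Trouvé (1996), for finitely many recurrent classes or states. The picture of a slowly driven system that leaves a well when its depth falls to a level set by the time scale is due to Freidlin (2000); see also Herrmann *et al* (2006) for periodic forcing.

Two difficulties arise here. The slow variable reacts to the fast one, and the fast flow may have infinitely many recurrent classes, so that no reduction to a finite chain is available. Our main tool, lemma 2, addresses both. It says that an adversary who nudges a sufficiently smoothing Markov chain at every step can hardly change any discounted average, *however long the horizon and however slowly the chain mixes*. For finite chains, bounds of this kind are known (O'Cinneide 1993; Solan 2003). Our proof is a short concavity argument, suggested by Tanaka's formula, that works on a continuous state space.

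The results concern the algorithm with added noise. They give no selection principle for the unmodified recursion and no claim of efficiency.

Section 2 describes the algorithm and the landscapes. Section 3 contains the results on Markov chains, which § 4 uses for the convergence analysis. Section 5 treats the actor–critic algorithm, § 6 gives the example, and § 7 lists some open problems.

## 2. Landscapes and the annealed algorithm

Let $\mathcal X\subset R^m$ be compact and convex. Let $\mathcal Y=(R/2\pi Z)^d$, with distance $|y-y'|$ and normalised Lebesgue measure. We identify a measure with its density when it has one, and $\|\cdot\|$ denotes the total variation norm. The letter $C$ stands for constants that depend on neither $n$, $x$ nor $T$.

The fast iteration, taken modulo $2\pi$, is
$$Y_{n+1}=Y_n+b(n)\big(G(X_n,Y_n)+M'_{n+1}\big)+\sqrt{2b(n)T(n)}\,\phi_{n+1}.\tag{1}$$
We assume the following throughout.

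**(A1)** $G:\mathcal X\times\mathcal Y\to R^d$ is Lipschitz, and twice continuously differentiable in $y$ with bounded derivatives.

**(A2)** All the sequences are adapted to a filtration $\{\mathcal F_n\}$. The $M'_n$ are uniformly bounded martingale differences, and $\phi_{n+1}$ is a standard Gaussian vector independent of $\mathcal F_n$. Also $X_n\in\mathcal X$ and $|X_{n+1}-X_n|\le Ca(n)$.

**(A3)** The sequences $a,b,T$ are positive and deterministic, and each satisfies $c(n+1)/c(n)=1+O(1/n)$. For some $0<\beta<\alpha\le1$,
$$a(n)=n^{-\alpha+o(1)},\qquad b(n)=n^{-\beta+o(1)},\qquad \sum_n a(n)=\infty.$$
Further, $T(n)\to0$ and $T(n)\ln(b(n)/a(n))\to\theta\in(0,\infty]$.

An example, for $n\ge2$, is $a(n)=1/n$, $b(n)=n^{-2/3}$, $T(n)=3\theta/\ln n$. The choice $T(n)=(\ln n)^{-1/2}$ gives $\theta=\infty$.

Assumption (A2) lets the slow sequence depend on the past in any manner. The main case is
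$$X_{n+1}=\Pi\big(X_n+a(n)(F(X_n,Y_n)+M_{n+1})\big),\tag{2}$$
where $\Pi$ is the projection onto $\mathcal X$, $F$ is continuous and the $M_n$ are uniformly bounded martingale differences.

For $x\in\mathcal X$ and $T\in(0,1]$, the *frozen diffusion* is
$$dZ=G(x,Z)\,ds+\sqrt{2T}\,dB.\tag{3}$$
It has a transition semigroup $P_s$ with positive continuous densities $p_s(y,z)$, and a unique stationary density $\rho=\rho_{x,T}$. We write $P=P_{x,T}$ for $P_1$.

For $K\ge1$, call a function $v\ge0$ on $\mathcal Y$ *$K$-regular* if $v(y')\le e^{K|y-y'|}v(y)$ for all $y,y'$. Mixtures and minima of such functions are again $K$-regular. Integration over a ball of radius $1/K$ gives
$$\max v\le CK^d\int v.\tag{4}$$

*Lemma 1. The density $p_1$ is $K$-regular in each variable, with $K=C/T$.*

*Proof.* We use coupling by change of measure, as in Arnaudon *et al* (2006). The adjoint of $P_s$ is the Feynman–Kac semigroup with drift $-G$ and potential $-\operatorname{div}G$. Thus both $P_s$ and its adjoint have the form $Q_sf(y)=E_y[\Xi f(Z_s)]$, where $Z$ has a Lipschitz drift and $\Xi$ is the exponential of the integral of a bounded Lipschitz potential.

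Let $s\in\{1/4,1/2\}$, and lift $y,y'$ to points of $R^d$ at distance $l=|y-y'|$. The path $Z_u+(1-u/s)(y'-y)$, $0\le u\le s$, starts at $y'$ and ends at $Z_s$. It solves the equation of $Z$ with an extra drift of size at most $Cl$, and its weight is at most $e^{Cl}\Xi$. Girsanov's theorem removes the extra drift by a likelihood ratio $L$ satisfying $EL^{1/\epsilon}\le\exp(Cl^2/(\epsilon^2T))$ for $\epsilon\in(0,1/2]$. Hölder's inequality gives, for $f\ge0$,
$$Q_sf(y')\le e^{C(l+\epsilon+l^2/(\epsilon T))}\big(Q_s(f^{1/(1-\epsilon)})(y)\big)^{1-\epsilon}.\tag{5}$$

Take $\epsilon=1/2$, square, and integrate over $y$. Since $\int Q_sf^2\le C\int f^2$, both $p_{1/4}(y,\cdot)$ and $p_{1/4}(\cdot,z)$ have $L^2$ norm at most $e^{C/T}$. Hence $p_{1/2}\le e^{C/T}$.

Now apply (5) to $Q_s=P_{1/2}$ and $f=p_{1/2}(\cdot,z)$. With $\epsilon=1/2$ we get $p_1(y',z)^2\le e^{C/T}p_1(y,z)$. Since $\int p_1(y',z)\,dy'\ge e^{-C}$, it follows that $p_1\ge e^{-C/T}$. With $\epsilon=l\le1/2$ we then get
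$$p_1(y',z)\le e^{Cl/T}(\max f)^l\,p_1(y,z)^{1-l}\le e^{C'l/T}p_1(y,z).$$
Chaining extends this to all $l$. The adjoint gives the same bound in the second variable. □

It follows that $\nu P$ is $K$-regular for every finite positive measure $\nu$, and in particular so is $\rho$. Applying (4) to $y\mapsto\rho(y)p_1(y,z)$ and using stationarity, we also obtain
$$P^j(y,\cdot)\le CK^d\,\rho(\cdot)/\rho(y),\qquad j\ge1.\tag{6}$$

The functions $W_{x,T}=-T\ln\rho_{x,T}$ are therefore uniformly Lipschitz. By (4), their minima tend to zero uniformly as $T\to0$. A *landscape at $x$* is a uniform limit of $W_{x_k,T_k}$ with $(x_k,T_k)\to(x,0)$. Let $\mathcal W(x)$ be the set of these. By the Arzelà–Ascoli theorem and a diagonal argument, it is nonempty and the graph of $\mathcal W$ is compact.

If $G=-\nabla_yg$ with $g$ continuous, then $\rho_{x,T}\propto e^{-g(x,\cdot)/T}$, and the only landscape is $g(x,\cdot)-\min g(x,\cdot)$. For flows with finitely many recurrent classes, such limits are computed by Freidlin & Wentzell (2012, chapter 6). We do not assume that the landscape is unique.

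The *depth* of a point $z$ in a landscape $W$ is
$$D_W(z)=\inf\Big\{\max_\Gamma W-W(z):\ \Gamma\text{ is a path from }z\text{ to some }z'\text{ with }W(z')<W(z)\Big\}.$$
It is infinite at global minima, and zero at points that are not local minima. It is upper semicontinuous in $(W,z)$, because a path can be extended by a short segment. Hence the sets
$$\mathcal D_h(x)=\{z: D_W(z)\ge h\text{ for some }W\in\mathcal W(x)\}$$
are closed, and $\bigcap_{h<\theta}\mathcal D_h(x)=\mathcal D_\theta(x)$ by compactness. The *critical depth* is the finite number
$$d^*=\sup\{D_W(z):x\in\mathcal X,\ W\in\mathcal W(x),\ W(z)>0\},$$
taken to be zero if the set is empty.

For $0<h<\infty$, an *$h$-well* of $W$ is a connected component $U$ of a set $\{W<w+h\}$ such that $\min_UW=w$. Its *bottom* is the compact set $\{y\in U:W(y)=w\}$. If two $h$-wells meet, one contains the other, so their minima agree and they coincide. Each contains a ball of fixed radius, so there are finitely many. The union of their bottoms is exactly $\{D_W\ge h\}$.

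Consider all weak limits of conditional laws $\rho_{x_k,T_k}(\cdot\mid U)$, where $(x_k,T_k)\to(x,0)$, $W_{x_k,T_k}\to W$, and $U$ is an $h$-well of $W$. Let $\mathcal K_h(x)$ be their closed convex hull. Each such limit is carried by the bottom of $U$, so every member of $\mathcal K_h(x)$ is carried by $\mathcal D_h(x)$. These measures are invariant for $\dot y=G(x,y)$. To see this, divide the identity $\int(T\Delta v+G\cdot\nabla v)\rho=0$ by $\rho(U)$, for smooth $v$ supported in $U$, and pass to the limit.

## 3. Perturbed Markov chains

Fix $P=P_{x,T}$ and $K$ as in lemma 1. Call a process $\{\xi_j\}$, adapted to a filtration $\{\mathcal G_j\}$, a *$\delta$-perturbation* of $P$ if the law of $\xi_{j+1}$ given $\mathcal G_j$ is $P(\xi_j',\cdot)$, for some $\mathcal G_j$-measurable $\xi'_j$ with $|\xi_j'-\xi_j|\le\delta$. For $\lambda\in(0,1)$, define the Markov kernel
$$R_\lambda=\sum_{j\ge1}\lambda(1-\lambda)^{j-1}P^j.$$
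Cover $\mathcal Y$ by $N\le CK^d$ balls of radius $1/(2K)$, with centres $y_1,\dots,y_N$.

*Lemma 2. Suppose that $\eta:=30NK\delta\le1$. For every $\delta$-perturbation of $P$, every $\lambda\in(0,1)$ and every bounded measurable $\varphi\ge0$,*
$$E\Big[\sum_{j\ge1}\lambda(1-\lambda)^{j-1}\varphi(\xi_j)\,\Big|\,\mathcal G_0\Big]\le(1+\eta)R_\lambda\varphi(\xi_0).\tag{7}$$

*Proof.* Let $u=\sum_{j\ge0}\lambda(1-\lambda)^jP^j\varphi$, so that $Pu=R_\lambda\varphi$ and $u=\lambda\varphi+(1-\lambda)Pu$. Put $t_i=Pu(y_i)$ and
$$\psi(s)=s+\frac\eta N\sum_{i=1}^N\min(s,t_i),\qquad s\ge0.$$
This function is concave, vanishes at $0$ and has slopes in $[1,1+\eta]$. We claim that Jensen's inequality for $\psi$ survives a shift of the starting point:
$$P(\psi\circ u)(y')\le\psi(Pu(y))\qquad\text{if }|y-y'|\le\delta.\tag{8}$$

Choose $i$ so that $y$ and $y'$ are both within $1/K$ of $y_i$. The functions $A^\pm=P(u-t_i)^\pm$ are $K$-regular and take a common value $e_0$ at $y_i$. Their values at $y$ and $y'$ therefore lie in $[e_0/e,\,e\,e_0]$. Since $Pu-t_i=A^+-A^-$,
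$$|Pu(y')-Pu(y)|\le2eK\delta\,e_0.$$
On the other hand, the gap in Jensen's inequality for $\min(\cdot,t_i)$ is
$$\min(Pu(y'),t_i)-P(\min(u,t_i))(y')=\min(A^+(y'),A^-(y'))\ge e_0/e.$$
The other terms of $\psi$ have nonnegative gaps. Hence
$$P(\psi\circ u)(y')\le\psi(Pu(y'))-\frac{\eta e_0}{eN}\le\psi(Pu(y))+4eK\delta\,e_0-\frac{\eta e_0}{eN}.$$
As $4e^2<30$, this proves (8).

The properties of $\psi$ also give $\psi\circ u\ge\lambda\varphi+(1-\lambda)\Psi$, where $\Psi=\psi\circ Pu$. Together with (8), this yields
$$\Psi(\xi_j)\ge E\big[\lambda\varphi(\xi_{j+1})+(1-\lambda)\Psi(\xi_{j+1})\mid\mathcal G_j\big].$$
Iterate, and use $0\le\Psi\le(1+\eta)R_\lambda\varphi$. □

The point is that $\eta$ does not depend on $\lambda$. If $0\le\varphi\le1$, apply (7) from each of the times $0,\dots,J-1$ and add. The term $\varphi(\xi_j)$, $1\le j\le J$, receives weight $1-(1-\lambda)^j$. Therefore
$$E\Big[\frac1J\sum_{j=0}^{J-1}\varphi(\xi_j)\,\Big|\,\mathcal G_0\Big]\le(1+\eta)\sup_yR_\lambda\varphi(y)+\frac1{\lambda J}.\tag{9}$$

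Since $R_\lambda-R_\lambda P=\lambda(P-R_\lambda P)$, each measure $\nu=R_\lambda(y,\cdot)$ satisfies $\|\nu P-\nu\|\le2\lambda$. We next describe such almost invariant measures.

*Lemma 3. Let $\nu$ be a probability measure and $f=\nu P/\rho$. If $\Gamma$ is a polygonal path from $z$ to $z'$, then*
$$|f(z)-f(z')|\le CK^{d+1}\,\|\nu P-\nu\|\,\frac{\operatorname{length}(\Gamma)}{\min_\Gamma\rho}.$$

*Proof.* Fix $z_0$ and let $\omega=\nu-f(z_0)\rho$, with positive and negative parts $\omega^\pm$. The densities $\omega^\pm P$ are $K$-regular and take a common value $e_0$ at $z_0$. Since $\omega P-\omega=\nu P-\nu$,
$$2\int\min(\omega^+P,\omega^-P)=\|\omega\|-\|\omega P\|\le\|\nu P-\nu\|.$$
By (4), $e_0\le CK^d\|\nu P-\nu\|$. Now $f-f(z_0)=(\omega^+P-\omega^-P)/\rho$, so
$$\limsup_{z\to z_0}\frac{|f(z)-f(z_0)|}{|z-z_0|}\le\frac{2Ke_0}{\rho(z_0)}.$$
The function $f$ is Lipschitz, so this bound can be integrated along $\Gamma$. □

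Let $\mathcal A_h(x,T)$ be the set of probability measures $\nu$ with $\|\nu P_{x,T}-\nu\|\le e^{-h/T}$.

*Lemma 4. Suppose that $(x_k,T_k)\to(x,0)$, $W_{x_k,T_k}\to W$ and $\nu_k\in\mathcal A_{h'}(x_k,T_k)$, where $h'>0$. Let $v_k$ be the density of $\nu_kP_{x_k,T_k}$.*

*(i) If $z_k\to z$ and $D_W(z)<h'$, then $\limsup_kT_k\ln v_k(z_k)<0$.*

*(ii) Every weak limit point of $\{\nu_k\}$ belongs to $\mathcal K_h(x)$ for all $h\in(0,h')$.*

*Proof.* Write $\rho_k=\rho_{x_k,T_k}$ and $f_k=v_k/\rho_k$. Note that powers of $K$ are $e^{o(1/T_k)}$.

(i) Take a polygonal path $\Gamma$ from $z$ to a point $z'$ with $W(z')<W(z)$ and $\max_\Gamma W<W(z)+h'$, and extend it by a segment to $z_k$. By (4), $f_k(z')\le CK^d/\rho_k(z')$. Lemma 3 then gives
$$\limsup_kT_k\ln v_k(z_k)\le\max\Big\{W(z')-W(z),\ \max_\Gamma W-W(z)-h'\Big\}<0.$$

(ii) Let $U_1,\dots,U_l$ be the $h$-wells of $W$, with minima $w_i$ attained at points $z_i$. Let $U_i'$ be an open neighbourhood of the bottom of $U_i$ whose closure lies in $U_i$. On the compact complement of $\bigcup_iU_i'$ the depth is less than $h$, so $v_k\to0$ uniformly there by (i).

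By compactness, the points of $U_i'$ can be joined to $z_i$ by polygonal paths in $U_i$ of bounded length. Lemma 3 gives
$$\int_{U_i'}|f_k-f_k(z_i)|\,\rho_k\le e^{(-h'+w_i+h+o(1))/T_k}\rho_k(U_i')\le e^{(h-h'+o(1))/T_k}\to0.$$
Moreover $\rho_k(U_i')/\rho_k(U_i)\to1$. Hence $\|\nu_k-\sum_ic_{ik}\,\rho_k(\cdot\mid U_i)\|\to0$ for suitable $c_{ik}\ge0$, whose sum over $i$ necessarily tends to one. Pass to a subsequence along which the coefficients and the conditional laws converge. □

## 4. Convergence analysis

Define the slow and fast times $t(n)=\sum_{k<n}a(k)$ and $s(n)=\sum_{k<n}b(k)$. By inserting independent Brownian bridges, we may suppose that
$$\sqrt{b(n)}\,\phi_{n+1}=B(s(n+1))-B(s(n))$$
for a Brownian motion $B$. We include in $\mathcal F_n$ the bridges up to time $s(n)$. This preserves (A2), and the increments of $B$ after $s(n)$ are independent of $\mathcal F_n$.

Fix $r\in(0,\alpha-\beta)$ and $\kappa>0$ with $5\kappa<\min(\alpha-\beta-r,\beta/2)$. Given a starting time $n$, condition on $\mathcal F_n$ and put
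$$x=X_n,\qquad T=T(n),\qquad J=\lceil n^r\rceil,\qquad\delta=n^{-\kappa}.$$
Divide the future into blocks by setting $n_0=n$ and $n_{j+1}=\min\{k:s(k)\ge s(n_j)+1\}$.

Let $\xi_0=Y_n$. Given $\xi_j$, let $Z^j$ solve (3), driven by the increments of $B$ after $s(n_j)$. Start it at $Y_{n_j}$ if $|Y_{n_j}-\xi_j|\le\delta$, and at $\xi_j$ otherwise. Put $\xi_{j+1}=Z^j(1)$. Then $\{\xi_j\}$ is a $\delta$-perturbation of $P_{x,T}$ for the filtration $\{\mathcal F_{n_j}\}$. Since $1/T(n)=O(\ln n)$, the number $\eta$ of lemma 2 tends to zero as $n\to\infty$.

*Lemma 5. The following hold for all large $n$.*

*(i) For $n\le k\le n_{2J}$, the ratios $a(k)/a(n)$, $b(k)/b(n)$ and $T(k)/T(n)$ lie in $[1-\delta,1+\delta]$. Also $t(n_{2J})-t(n)\le\delta$.*

*(ii) Outside an event of conditional probability at most $e^{-n^\kappa}$, both $Y_k$ and $Y_{k+1}$ are within $\delta$ of $Z^j(s)$ whenever $j<2J$, $n_j\le k<n_{j+1}$, $s\in[0,1]$ and $s(k)\le s(n_j)+s\le s(k+1)$.*

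*Proof.* On the range $n\le k\le n+n^{\alpha-4\kappa}$ the three ratios are $1+O(n^{-4\kappa})$. This range has fast length $n^{\alpha-\beta-4\kappa+o(1)}\gg J$, so it contains $n_{2J}$. Its slow length is at most $n^{-3\kappa}$. This proves (i), and shows that $|X_k-x|\le Cn^{-3\kappa}$ there.

Consider the partial sums, within a block, of
$$b(k)M'_{k+1}\qquad\text{and}\qquad\big(\sqrt{2T(k)}-\sqrt{2T}\big)\sqrt{b(k)}\,\phi_{k+1},$$
and the oscillations of $B$ over single steps. All have sub-Gaussian tails with variance parameter $O(b(n)+n^{-8\kappa})=O(n^{-8\kappa})$. There are $O(n)$ such quantities. Hence all of them are at most $n^{-2\kappa}$ outside an event of probability at most $e^{-n^\kappa}$.

Suppose this is so and that $Z^j(0)=Y_{n_j}$. Lift both processes to $R^d$ and subtract (3) from (1). The errors $\Delta_k=|Y_k-Z^j(s(k)-s(n_j))|$ satisfy
$$\Delta_k\le C\sum_{i=n_j}^{k-1}b(i)\Delta_i+Cn^{-2\kappa},\qquad n_j\le k\le n_{j+1}.$$
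By Gronwall's inequality they are $O(n^{-2\kappa})$, and so is the oscillation of $Z^j$ over a step. This proves (ii) for block $j$. In particular $|Y_{n_{j+1}}-\xi_{j+1}|\le\delta$, so $Z^{j+1}(0)=Y_{n_{j+1}}$, and we can continue by induction. □

Put $\bar X(t)=X_n$ and $\bar Y(t)=Y_n$ for $t(n)\le t<t(n+1)$. Call $(x(\cdot),\mu_\cdot)$ a *limit pair* if, for some $\tau_k\to\infty$,
$$\bar X(\tau_k+\cdot)\to x(\cdot)\ \text{ locally uniformly on }R,\qquad dt\,\delta_{\bar Y(\tau_k+t)}(dy)\to dt\,\mu_t(dy)\ \text{ vaguely}.$$
By compactness, every sequence $\tau_k\to\infty$ has a subsequence of this kind. The path $x(\cdot)$ is Lipschitz.

**Theorem 1.** *Under* (A1)–(A3), *with probability one, every limit pair satisfies*
$$\mu_t\in\mathcal K(x(t)):=\bigcap_{0<h<\theta}\mathcal K_h(x(t))\qquad\text{for almost every }t.$$
*In particular, $\mu_t$ is carried by $\mathcal D_\theta(x(t))$. If $\theta>d^*$, it is carried by the global minimisers of the landscapes at $x(t)$.*

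*Proof.* Fix $h'\in(0,\theta)$ and a Lipschitz function $\varphi:\mathcal Y\to[0,1]$. For $\epsilon\in(0,1)$ define
$$\sigma_\epsilon(x)=\sup\{\nu(\varphi):\nu\in\mathcal A_{h'}(x',T'),\ |x'-x|<\epsilon,\ T'<\epsilon\}.$$
This function is lower semicontinuous. By lemma 4(ii),
$$\lim_{\epsilon\downarrow0}\sigma_\epsilon(x)\le\max_{\mu\in\mathcal K_h(x)}\mu(\varphi),\qquad0<h<h'.\tag{10}$$

Choose $0<r'<r<\alpha-\beta$ with $\theta r'/(\alpha-\beta)>h'$, and put $\lambda=n^{-r'}$. Then $2\lambda\le e^{-h'/T(n)}$ for large $n$, and $\lambda J\to\infty$.

We first consider the single window $[n,n_J)$. By lemma 5, outside its exceptional event,
$$\frac{\sum_{k=n}^{n_J-1}a(k)\varphi(Y_k)}{t(n_J)-t(n)}=\frac1J\sum_{j<J}\int_0^1\varphi(Z^j(s))\,ds+O(\delta).$$
Given $\mathcal F_{n_j}$, the $j$th integral has mean $\bar\varphi(Z^j(0))$, where $\bar\varphi=\int_0^1P_s\varphi\,ds$. Two solutions of (3) driven by the same noise separate by at most a constant factor in unit time. So $\bar\varphi$ is Lipschitz uniformly in $(x,T)$, and this mean is at most $\bar\varphi(\xi_j)+C\delta$.

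Next, $R_\lambda\bar\varphi(y)=\nu(\varphi)$ for $\nu=R_\lambda(y,\cdot)\int_0^1P_s\,ds$. Since $P_s$ commutes with $P$, we have $\|\nu P-\nu\|\le2\lambda$, and thus $\nu\in\mathcal A_{h'}(X_n,T(n))$. Inequality (9) now gives, for each $\epsilon$,
$$E\Big[\sum_{k=n}^{n_J-1}a(k)\varphi(Y_k)\,\Big|\,\mathcal F_n\Big]\le\big(t(n_J)-t(n)\big)\big(\sigma_\epsilon(X_n)+o(1)\big),\tag{11}$$
where the $o(1)$ term is deterministic.

Partition the large integers into consecutive windows of this kind. The partition is deterministic. The window sums, centred at their conditional means, are martingale differences bounded by the slow lengths of the windows. From time $n$ onwards these lengths are at most $n^{-\kappa}$. Fix $\tau,\epsilon'>0$. By Azuma's maximal inequality, the probability that the partial sums over a slow time $\tau$ following $t(n)$ ever exceed $\epsilon'$ in absolute value is at most $2e^{-cn^\kappa}$, with $c=c(\tau,\epsilon')>0$. By the Borel–Cantelli lemma, these fluctuations tend to zero with probability one, for every $\tau$.

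On this event take any limit pair. Since $\sigma_\epsilon(x')\le\sigma_{2\epsilon}(x)$ when $|x'-x|<\epsilon$, summing (11) and passing to the limit gives
$$\int_{t_1}^{t_2}\mu_t(\varphi)\,dt\le\int_{t_1}^{t_2}\sigma_{2\epsilon}(x(t))\,dt\qquad\text{for all }t_1<t_2.$$
Differentiate, let $\epsilon\downarrow0$ and use (10). For almost every $t$ and all $h<h'$, we get $\mu_t(\varphi)\le\max_{\mu\in\mathcal K_h(x(t))}\mu(\varphi)$.

Let $h'$ range over the rationals in $(0,\theta)$, and $\varphi$ over a countable family dense in $C(\mathcal Y;[0,1])$. The separation theorem gives $\mu_t\in\mathcal K(x(t))$. The remaining assertions follow from § 2. □

*Corollary 1. Suppose also that $\{X_n\}$ is given by* (2), *and let $N_{\mathcal X}(x)$ be the normal cone to $\mathcal X$ at $x$. With probability one, every limit pair satisfies*
$$\dot x(t)\in\int F(x(t),y)\,\mu_t(dy)-N_{\mathcal X}(x(t)),\qquad\mu_t\in\mathcal K(x(t)),\tag{12}$$
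*for almost every $t\in R$. Every limit point of $\{X_n\}$ is $x(0)$ for some limit pair.*

*Proof.* For $v\in\mathcal X$,
$$|X_{n+1}-v|^2\le|X_n-v|^2+2a(n)\langle F(X_n,Y_n)+M_{n+1},X_n-v\rangle+Ca(n)^2.$$
As above, the martingale terms are asymptotically negligible over bounded intervals of slow time, for all $v$ in a countable dense set. Sum, pass to the limit and differentiate. This gives $\langle\int F\,d\mu_t-\dot x(t),\,v-x(t)\rangle\le0$ for almost every $t$ and all $v$, which is (12). The last assertion follows from compactness. □

For instance, let $f$ be smooth, $F=-\nabla_xf$ and $G=\nabla_yf$. The generalised gradient of $\Phi(x)=\max_yf(x,y)$ is the convex hull of the vectors $\nabla_xf(x,y)$ over the maximisers $y$ (Clarke 1975). If $\theta>d^*$, every limit path therefore solves the projected subgradient inclusion for $\Phi$. No concavity in $y$ is needed.

We turn to the converse, and suppose that $\theta<\infty$. Let $O\subset\mathcal X$ be compact, and let $U_0,U$ be nonempty open sets with $\bar U_0\subset U\ne\mathcal Y$. Call $(O,U_0,U)$ a *trap* if every $W\in\mathcal W(O):=\bigcup_{x\in O}\mathcal W(x)$ satisfies the following two conditions.

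(a) $\min_{\partial U}W>\max_{\bar U_0}W+\theta$.

(b) Each $z\in\bar U\setminus U_0$ has either $W(z)>\max_{\bar U_0}W$ or $D_W(z)<\theta$.

If $\mathcal W(x_0)=\{W\}$, then every $h$-well $U\neq\mathcal Y$ of $W$ with $h>\theta$ gives a trap. Indeed, $W$ takes only finitely many values on $\{D_W\ge\theta\}$. Let $w=\min_UW$, and choose $\epsilon\in(0,h-\theta)$ so that none of these values lies in $(w,w+\epsilon]$. Then $U_0=\{y\in U:W(y)<w+\epsilon\}$ satisfies (a) and (b). Both conditions are open in $W$, so $O$ can be taken to be a neighbourhood of $x_0$.

Let $\chi_\epsilon(y)$ be the probability that the diffusion (3), started at $y$, comes within $\epsilon$ of $\partial U$ during $[0,1]$. Let $U_\epsilon$ be the set of points at distance more than $\epsilon$ from the complement of $U_0$.

*Lemma 6. For a trap there are $c,c_1,\epsilon>0$ and $h_0\in(0,\theta)$ such that, for all small $T$, all $x\in O$ and all $y\in U_0$,*

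*(i) $P^j\chi_{2\epsilon}(y)\le e^{-(\theta+2c)/T}$ for every $j\ge0$;*

*(ii) $R_\lambda(y,\mathcal Y\setminus U_\epsilon)\le e^{-c_1/T}$ whenever $e^{-(\theta+c)/T}\le\lambda\le\frac12e^{-h_0/T}$.*

*Proof.* By compactness of $\mathcal W(O)$, condition (a) holds with $\theta+3c$ in place of $\theta$, for some $c>0$. By compactness and upper semicontinuity of the depth, (b) holds with some $h_0\in(0,\theta)$ in place of $\theta$. For small $\epsilon$ it then holds for all $z\in\bar U\setminus U_\epsilon$. Note also that the distance from $W_{x,T}$ to $\mathcal W(O)$ tends to zero with $T$, uniformly in $x\in O$.

(i) Let $\Sigma$ be the $4\epsilon$-neighbourhood of $\partial U$. Take a smooth $v:\mathcal Y\to[0,1]$, supported in $\Sigma$ and equal to $1$ within $3\epsilon$ of $\partial U$. Apply Dynkin's formula to $v$ for the stationary diffusion, stopped at time $1$ or when it first comes within $3\epsilon$ of $\partial U$. This gives $\int\chi_{3\epsilon}\,\rho\le C_\epsilon\,\rho(\Sigma)$. By (6), for $j\ge1$,
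$$P^j\chi_{2\epsilon}(y)\le C_\epsilon K^d\rho(\Sigma)/\rho(y).$$
The same holds for $j=0$. Indeed, for small $T$, coupling by the same noise gives $\chi_{2\epsilon}(y)\le\chi_{3\epsilon}(y')$ when $|y'-y|\le1/K$, and we integrate this against $\rho$ over that ball. Since the functions $W_{x,T}$ are uniformly Lipschitz, the bound is at most $e^{-(\theta+2c)/T}$ when first $\epsilon$ and then $T$ are small.

(ii) Let $\nu=R_\lambda(y,\cdot)$, so that $\nu\in\mathcal A_{h_0}(x,T)$. By (i), $P^j(y,\mathcal Y\setminus U)\le je^{-(\theta+2c)/T}$. Hence $\nu(\mathcal Y\setminus U)\le e^{-c/T}$.

It now suffices to show that the density of $\nu P$ is exponentially small on $\bar U\setminus U_\epsilon$, uniformly in $x,y,\lambda$. If not, there is a sequence of such densities $v_k$, with $T_k\to0$, $W_{x_k,T_k}\to W\in\mathcal W(O)$ and $z_k\to z\in\bar U\setminus U_\epsilon$, for which $\liminf T_k\ln v_k(z_k)\ge0$. If $W(z)>\max_{\bar U_0}W$, this contradicts (6). If $D_W(z)<h_0$, it contradicts lemma 4(i). □

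**Theorem 2.** *Assume* (A1)–(A3) *with $\theta<\infty$, and let $(O,U_0,U)$ be a trap. There is $\kappa_0>0$ such that, for all large $n$, on the event $\{Y_n\in U_0\}$,*
$$\Pr\big(Y_k\notin U\text{ and }X_n,\dots,X_{k-1}\in O\text{ for some }k\in(n,n^*]\ \big|\ \mathcal F_n\big)\le n^{-\kappa_0}.$$
*Here $n^*=n+\lfloor n^{\alpha+\kappa_0}\rfloor$ if $\alpha<1$, and $n^*=\infty$ if $\alpha=1$. In both cases $t(n^*)-t(n)\to\infty$.*

*Proof.* Let $\ell=\theta/(\alpha-\beta)=\lim T(n)\ln n$. With the constants of lemma 6, choose
$$0<c_2<\min(c/\ell,\ c_1/\ell,\ \alpha).$$
Then choose $r<\alpha-\beta$ so that $r\ell>h_0$ and $r+\beta>\alpha-c_2/4$. For large $n$, the value $\lambda=1/J$ lies in the range of lemma 6(ii).

Suppose that $X_n\in O$ and $Y_n\in U_0$. Say that the *stage* starting at $n$ succeeds if $Y_k\in U$ for all $k\in[n,n_{2J}]$ and $Y_{n_j}\in U_0$ for some $j\in(J,2J]$. A successful stage ends at the first such $n_j$. Since $(1-1/J)^{2J}\ge1/16$, lemma 2 gives
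$$E\Big[\sum_{j=1}^{2J}\varphi(\xi_j)\,\Big|\,\mathcal F_n\Big]\le32J\,R_\lambda\varphi(Y_n),\qquad\varphi\ge0.\tag{13}$$

Outside the exceptional event of lemma 5, a failure implies one of two events.

First, if $Y_k$ leaves $U$, then some $Z^j$ with $j<2J$ comes within $\delta\le\epsilon$ of $\partial U$ during $[0,1]$. For block $j$, this has conditional probability at most $\chi_\epsilon(Z^j(0))\le\chi_{2\epsilon}(\xi_j)$. By (13) and lemma 6(i), the total probability is at most $33Je^{-(\theta+2c)/T}\le33e^{-c/T}$.

Second, if there is no return to $U_0$, then $\xi_j\notin U_\epsilon$ for all $j\in(J,2J]$. By (13), Markov's inequality and lemma 6(ii), this has probability at most $32e^{-c_1/T}$.

Thus a stage starting at a large time $n$ fails with probability at most $n^{-c_2}$. After each success start a new stage, unless the slow iterate is then outside $O$. The starting times are stopping times, and the event in the theorem requires the failure of a stage that starts before $n^*$.

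A successful stage starting at $n'$ lasts at least $(n')^{\alpha-c_2/4}$ iterations. Take $\kappa_0=c_2/4$. If $\alpha<1$, at most $1+n^{c_2/2}$ stages start before $n^*$, so the probability of a failure is at most $2n^{-c_2/2}$. If $\alpha=1$, at most $2(2^in)^{c_2/4}$ stages start in $[2^in,2^{i+1}n)$, and summing over $i$ gives the bound $Cn^{-3c_2/4}$. Both bounds are at most $n^{-\kappa_0}$ for large $n$. □

## 5. Approximation issues

We now return to the setting of Borkar & Konda (1997). Consider an MDP with finite state space $S$, finite action space $A$, transition probabilities $q(i,j,u)$, running cost $k(i,u)$ and discount factor $\gamma\in(0,1)$. Let $\mathcal X$ be the set of stationary randomised policies $\pi=(\pi_i)_{i\in S}$. Write $V_\pi$ for the cost of $\pi$ and $V^*$ for the optimal cost.

The critic is any three times continuously differentiable map $y\mapsto\hat V_y\in R^S$ on $\mathcal Y$. This includes any neural network with smooth activations and weights in a box, on writing the weights as multiples of $\sin y_1,\dots,\sin y_d$. Its best approximation error is
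$$\varepsilon=\max_\pi\min_y\|\hat V_y-V_\pi\|_\infty.$$
Define the Bellman residuals and the critic's loss by
$$\Delta_i(\pi,y)=\sum_u\pi_i(u)\Big(k(i,u)+\gamma\sum_jq(i,j,u)\hat V_y(j)\Big)-\hat V_y(i),\qquad g=\frac12\sum_i\Delta_i^2.$$

At step $n$, simulate for each $(i,u)$ two independent next states $\zeta_n(i,u)$ and $\zeta_n'(i,u)$. Let $\Delta_{i,n}$ and $\Delta'_{i,n}$ be $\Delta_i$ with the sum over $j$ replaced by $\hat V_y(\zeta_n(i,u))$ and $\hat V_y(\zeta'_n(i,u))$ respectively. The algorithm is
$$Y_{n+1}=Y_n-b(n)\sum_i\big(\Delta_{i,n}\nabla_y\Delta'_{i,n}\big)(\pi_n,Y_n)+\sqrt{2b(n)T(n)}\,\phi_{n+1},$$
$$\pi_{n+1,i}=\Pi\Big(\pi_{n,i}-a(n)\big(k(i,\cdot)+\gamma\hat V_{Y_n}(\zeta_n(i,\cdot))\big)\Big),\qquad i\in S,$$
where $\Pi$ projects onto the simplex. The critic is an annealed form of the residual gradient method of Baird (1995). The scheme is of the form (1)–(2) with $G=-\nabla_yg$.

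**Theorem 3.** *Assume* (A3) *with $\theta$ greater than the critical depth of $g$, which always holds if $\theta=\infty$. With probability one,*
$$\limsup_n\|V_{\pi_n}-V^*\|_\infty\le C\varepsilon,$$
*where $C$ depends only on $|S|$, $|A|$ and $\gamma$. In particular, $V_{\pi_n}\to V^*$ if the critic can represent the cost of every policy.*

*Proof.* All constants below depend only on $|S|$, $|A|$ and $\gamma$. If $y$ minimises $g(\pi,\cdot)$, comparison with a best approximation shows that $\max_i|\Delta_i(\pi,y)|\le2\sqrt{|S|}\,\varepsilon$. By the contraction property, $\|\hat V_y-V_\pi\|_\infty\le C\varepsilon$.

Let $Q^\pi_i(u)=k(i,u)+\gamma\sum_jq(i,j,u)V_\pi(j)$. By theorem 1 and corollary 1, every limit path satisfies, almost everywhere,
$$\dot\pi_i=-Q_i^\pi-e_i-\mathbf n_i,$$
where $|e_i(t)|\le C\varepsilon$ and $\mathbf n_i(t)$ lies in the normal cone to the simplex at $\pi_i(t)$. The function $s\mapsto\langle\mathbf n_i(t),\pi_i(s)\rangle$ is maximal at $s=t$, so $\langle\mathbf n_i,\dot\pi_i\rangle=0$ almost everywhere.

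The rest is a continuous time form of a standard policy gradient estimate (see Xiao 2022). Let $\mathcal E(\pi)=\sum_i(V_\pi(i)-V^*(i))$. Let $d_\pi(i)\in[1,|S|/(1-\gamma)]$ be the $i$th column sum of $(I-\gamma q_\pi)^{-1}$, where $q_\pi$ is the transition matrix under $\pi$. Subtracting the linear equations for $V_{\pi'}$ and $V_\pi$ gives the performance difference identity (Kakade & Langford 2002)
$$\mathcal E(\pi')-\mathcal E(\pi)=\sum_id_{\pi'}(i)\langle Q_i^\pi,\pi_i'-\pi_i\rangle.\tag{14}$$
Along a limit path, it follows that
$$\dot{\mathcal E}=\sum_id_\pi(i)\big(-|\dot\pi_i|^2-\langle e_i,\dot\pi_i\rangle\big)\le C\varepsilon^2.$$

Let $\pi^*$ be optimal and put $\Lambda=\frac12\sum_id_{\pi^*}(i)|\pi_i-\pi_i^*|^2\le C$. Identity (14) with $\pi'=\pi^*$ gives $\dot\Lambda\le-\mathcal E+C\varepsilon$. Hence, for every $\tau>0$,
$$\mathcal E(\pi(0))\le\frac1\tau\int_{-\tau}^0\mathcal E(\pi(t))\,dt+C\tau\varepsilon^2\le C\big(\tau^{-1}+\varepsilon+\tau\varepsilon^2\big).$$
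Take $\tau=1/\varepsilon$, or let $\tau\to\infty$ if $\varepsilon=0$. Every limit point of $\{\pi_n\}$ is such a $\pi(0)$, and $\|V_\pi-V^*\|_\infty\le\mathcal E(\pi)$. □

## 6. An example

Let $d=1$, $H>0$ and $\mathcal X=[-2H,2H]$. Consider the problem $\min_x\max_yf(x,y)$ with
$$f(x,y)=x\cos y-H\sin^2y.$$
Since $\max_yf(x,y)=|x|$, the solution is $x=0$. Run (1)–(2) with $G=\partial_yf$ and $F=-\cos y$.

The landscape is $-f(x,\cdot)$ up to a constant. It is a strictly concave function of $\cos y$, so it has no local minima other than $0$ and $\pi$. For $x>0$ the global minimum is at $0$, and the point $\pi$ has depth
$$H\big(1-x/(2H)\big)^2.$$
For $x<0$ the situation is symmetric. Thus $d^*=H$.

**Theorem 4.** *In this example, under* (A2) *and* (A3), *with probability one,*
$$\limsup_nX_n=-\liminf_nX_n=x_\theta:=2\big(H-\sqrt{H\theta}\big)^+.$$
*Thus $X_n$ converges to the solution if $\theta\ge H$, and does not converge if $\theta<H$.*

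*Proof.* For $x>x_\theta$ the point $\pi$ has depth less than $\theta$, so $\mathcal D_\theta(x)=\{0\}$. By corollary 1, a limit path has $\dot x\le-1$ almost everywhere on $\{x>x_\theta\}$. It is bounded and defined for all negative times, so it never exceeds $x_\theta$. By symmetry, $\limsup|X_n|\le x_\theta$. This settles the case $\theta\ge H$.

Let $\theta<H$. Fix $x_1\in(0,x_\theta)$, and put
$$c=x_1/(2H),\qquad O=[-x_1,2H],\qquad U=\{y:\cos y>c\}.$$
For $x\in O$, the landscape on $\partial U$ exceeds its value at $0$ by
$$H(1-c^2)+x(1-c)\ge H(1-c)^2>\theta.$$
Every point of $\bar U$ other than $0$ has depth zero. Hence $(O,U_0,U)$ is a trap for a small arc $U_0$ around $0$.

With probability one, $Y_n$ visits $U_0$ infinitely often. Otherwise theorem 1 would give $\mu_t=\delta_\pi$ for almost every $t$ along any limit pair. Then $\dot x=1$ almost everywhere, which is impossible since $|x|\le x_\theta<2H$.

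Apply theorem 2 at the first visit to $U_0$ after a large time $n$. While $Y_k\in U$ and the slow iterate remains in $O$, it decreases by at least $c\,a(k)$ at each step. So, with probability at least $1-n^{-\kappa_0}$, it is below $-x_1$ at some time after $n$. Letting $n\to\infty$ and then $x_1\uparrow x_\theta$ gives $\liminf X_n\le-x_\theta$ with probability one. The bound on $\limsup X_n$ follows by symmetry. □

If the fast iterate saw only global optima, the first part of this proof would give $X_n\to0$. So the constant $d^*$ in theorem 1 cannot be lowered, for any step-sizes satisfying (A3).

The threshold differs from the classical one. If $T(n)=c_0/\ln n$, the temperature at fast time $s$ is asymptotic to $c_0(1-\beta)/\ln s$. The usual annealing condition for a fixed landscape then reads $c_0(1-\beta)>d^*$, whereas ours is $c_0(\alpha-\beta)>d^*$. For $\alpha<1$, a schedule can meet the usual condition for every frozen problem and still make the coupled algorithm oscillate forever.

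## 7. Further directions

*Uniqueness of the landscape:* Theorem 1 allows $\mathcal W(x)$ to have several elements. It would be useful to know for which flows with infinitely many recurrent classes it has only one.

*The critical depth:* Theorems 1 and 2 leave open the behaviour in wells of depth exactly $\theta$. There, prefactors of the escape times and finer properties of $T(n)$ should matter.

*Intrinsic noise:* Lemmas 2 and 3 use only the regularity of the kernel. They may therefore also apply when $b(n)$ decays logarithmically and the sampling noise itself performs the annealing.

*On-line implementation:* The actor of § 5 is driven by a simulator. Assumption (A2) already permits an asynchronous actor. An on-line critic would require a version of lemma 5 for Markov noise.
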